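# The Worst-Case Rate of the Exponential Penalty Method for Semialgebraic Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strodiot and Nguyen (Ref. 1) estimated how fast their exponential penalty method approaches a unique saddle point. We determine what remains of this estimate without uniqueness and uniform convexity. Consider a convex–concave problem with semialgebraic data, bounded feasible sets, and $N\ge2$ constraints, and let the penalty parameters satisfy $s=r^\theta$, $0\le\theta\le1$. The distance from the least-norm trial solution to its limit is then bounded by a negative power of the $(N-1)$-fold iterated logarithm of $r$. Examples satisfying the Slater condition show that no logarithm can be removed and that the exponent can be arbitrarily small. For polynomial data, minimization problems have a power rate ($\theta>0$), whereas minimax problems need one logarithm in the worst case under the Slater condition ($\theta<1$) and arbitrarily many without it ($\theta>0$).

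**Key Words.** Exponential penalty method, saddle points, rate of convergence, lower bounds, iterated logarithms, Hardy fields.

## 1. Introduction

A penalty method replaces a constrained saddle-point problem by a family of unconstrained ones. If the problem has several solutions, the method also has to select one of them. This paper asks how large the penalty parameter must be before the selection is settled.

Strodiot and Nguyen (Ref. 1) extended Murphy's exponential penalty method (Ref. 2) to nondifferentiable minimax problems. Their method has two parameters $r\ge s\ge1$. It needs no interior starting point, and its trial solutions are eventually feasible if the Slater condition holds and $r/s\to\infty$. Suppose that the players have $p$ and $q$ constraints, that the saddle point is unique, and that the payoff is uniformly convex–concave with modulus $t^2$. Their Theorem 5.2 then bounds the error of a feasible trial solution by $((p+q)/s)^{1/2}$.

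Later work removed uniqueness for minimization problems. Cominetti and San Martín (Ref. 3) showed that, in linear programming with $s=r$, the trajectory approaches a distinguished solution at rate $O(1/r)$. Alvarez (Ref. 4) and Champion (Ref. 5) proved convergence for broad classes of convex programs. For central paths, Graña Drummond and Peterzil (Ref. 6) obtained convergence from o-minimality, and Basu and Mohammad-Nezhad (Ref. 7) gave a worst-case power rate in semidefinite programming. Nonconvergent paths are also known (Refs. 8–9), but those examples are assembled from infinitely many pieces. We know of no published determination of the worst-case rate of the exponential method for semialgebraic data, even for minimization.

We show that, for $s=r^\theta$, this rate is a negative power of the $(p+q-1)$-fold logarithm of $r$. Thus the number of constraints, which is a factor in the estimate of Ref. 1, now counts logarithms. In an explicit problem with four variables and three constraints, the trial solution stays farther than $1/4$ from its limit throughout $900\le r\le10^{60}$. For polynomial data, logarithmic rates come from the presence of a second player. All these statements concern the distance to the limit. The distance to the solution set can be much smaller.

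Section 2 fixes the assumptions, and Section 3 treats existence and convergence. Section 4 states the lower bound and the matching upper bound. Section 5 deals with polynomial data. All proofs are collected in Section 6. For convex analysis, we follow Ref. 10.

## 2. Problem Formulation and Assumptions

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, let $g_1,\dots,g_p$ be real functions on $\mathbb R^n$, and let $h_1,\dots,h_q$ be real functions on $\mathbb R^m$. We take $p\ge1$ and allow $m=q=0$, which is the case of minimization. Put

$$N=p+q,\qquad z=(x,y),\qquad G(z)=(g_1(x),\dots,g_p(x),h_1(y),\dots,h_q(y)),$$

$$C_\delta=\{x\mid g_i(x)\le\delta\text{ for all }i\},\qquad D_\delta=\{y\mid h_j(y)\le\delta\text{ for all }j\}.$$

**Problem (P).** Determine a saddle point of $f$ on $C_0\times D_0$, where $x$ minimizes and $y$ maximizes.

The following assumptions hold throughout:

(A1) $f$ is convex in $x$ and concave in $y$;

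(A2) all $g_i$ and $h_j$ are convex;

(A3) $C_0$ and $D_0$ are nonempty and bounded;

(A4) $f$, $g_i$, and $h_j$ are semialgebraic, i.e., their graphs are finite unions of sets defined by finitely many polynomial equations and inequalities.

The first three are those of Ref. 1. The *Slater condition* means that some $z^\circ$ satisfies $G_i(z^\circ)<0$ for all $i$. It is assumed only where stated.

**Problem $(\mathrm P_{r,s})$.** For $1\le s\le r$, determine an unconstrained saddle point of

$$F(x,y)=f(x,y)+\frac1s\Big\{\sum_{i=1}^p e^{rg_i(x)}-\sum_{j=1}^q e^{rh_j(y)}\Big\}.$$

The *trial solution* $z(r,s)$ is the saddle point of least Euclidean norm. Our upper bounds concern the parameter choices

$$s=r^\theta,\qquad \theta\in[0,1]\text{ fixed}.\tag{1}$$

These include the three choices suggested in Ref. 1, namely $(r,s)=(k,1)$, $(a^k,a^k)$, and $(b^k,a^k)$ with $1<a<b$. Under (1), we write $z(r)=z(r,r^\theta)$ and $\kappa=1-\theta$.

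The iterated logarithms are

$$\ell_0=r,\qquad \ell_{j+1}=\log\ell_j .$$

Asymptotic statements refer to $r\to\infty$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ eventually lies between two positive constants.

## 3. Existence and Convergence of Trial Solutions

For $\lambda\in\mathbb R^N_+$, introduce the Lagrangian

$$L_\lambda=f+\sum_{i\le p}\lambda_iG_i-\sum_{i>p}\lambda_iG_i .$$

Let $Z(\lambda,u)$ be the set of unconstrained saddle points $z$ of $L_\lambda$ with $G(z)=u$, and put

$$M=\{(\lambda,u)\mid Z(\lambda,u)\ne\emptyset\}.$$

The set $M$ is semialgebraic and does not depend on the penalty parameters.

**Lemma 3.1.** Any two points of $M$ satisfy

$$\langle\lambda-\lambda',u-u'\rangle\le0.\tag{2}$$

If $z$ solves $(\mathrm P_{r,s})$ and

$$u=G(z),\qquad \lambda_i=(r/s)e^{ru_i},\tag{3}$$

then the solution set of $(\mathrm P_{r,s})$ is $Z(\lambda,u)$.

**Theorem 3.1.** For all large $r$ and all $s\in[1,r]$, Problem $(\mathrm P_{r,s})$ has a solution, and every solution satisfies $G_i(z)\le2\ell_1/r$ for all $i$. Under (1), $z(r)$ converges to a point $\bar z\in C_0\times D_0$. This point solves (P) if $\theta>0$ or if the Slater condition holds.

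**Comment.** This theorem is only a preparation. It combines arguments of Ref. 1, Section 3, with the use of o-minimality made in Ref. 6.

## 4. Main Results

The lower bound does not require (1). It holds for every choice of parameters allowed in Ref. 1.

**Theorem 4.1.** Let $p\ge1$, $q\ge0$, and $b\ge1$ be integers with $N=p+q\ge2$. There is a problem in $N+1$ variables, with $p$ and $q$ constraints, which has the following properties.

(i) Assumptions (A1)–(A4) and the Slater condition hold. The constraints are piecewise affine, $f$ has a Lipschitz gradient, and $\bar z=0$ solves (P).

(ii) For all large $r$ and all $s\in[1,r]$, Problem $(\mathrm P_{r,s})$ has exactly one solution. It is strictly feasible and, uniformly in $s$,

$$\|z(r,s)-\bar z\|\asymp(\ell_N/\ell_{N-1})^{1/b}.$$

Under (1), no problem requires a further logarithm.

**Theorem 4.2.** Under (A1)–(A4) and (1), there exists $\alpha>0$, depending on the problem and on $\theta$, such that

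$$\|z(r)-\bar z\|=O(\ell_{N-1}^{-\alpha}).$$

Theorem 4.2 needs neither differentiability nor the Slater condition. Since $b$ is arbitrary in Theorem 4.1, the exponent $\alpha$ has no positive lower bound in terms of $p$, $q$, and the dimension.

**Comment.** In Theorem 4.1, the payoff contains a tridiagonal quadratic form. The optimality conditions force the successive differences of the slacks to have orders $\ell_1/r,\dots,\ell_N/r$. One further variable records the ratio of the last two differences without disturbing them.

For Theorem 4.2, we show that the trajectory generates a differential field of transcendence degree at most $N+1$. Rosenlicht's theory of Hardy fields of finite rank (Ref. 11) then limits the number of logarithms to $N$. A separate argument, based on (2), removes the last one.

The phenomenon also has a nonasymptotic form. For $w\in\mathbb R^N$, write

$$\Delta_j=w_j-w_{j-1},\qquad w_0=0,$$

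and define the finite convex function $\psi(v,\tau)=\max_{|\eta|\le1}(2v\eta-\tau\eta^2)$.

**Theorem 4.3.** Let $p=N\ge2$, $q=0$, and $x=(w,t)\in\mathbb R^{N+1}$. Take

$$f=\tfrac12\sum_{j\ne N-1}\Delta_j^2+\tfrac14\psi(\Delta_{N-1}+\Delta_N,1+t)+\tfrac14\psi(\Delta_{N-1}-\Delta_N,1-t),$$

$$g_1=\max(-w_1,\|x\|_\infty-1),\qquad g_j=-w_j\quad(2\le j\le N).$$

For $r\ge100N^2$ and $1\le s\le r$, the solution of $(\mathrm P_{r,s})$ is unique, and it tends to $0$ as $r\to\infty$. If its norm is at most $1/4$, then

$$r^2/s>\underbrace{\exp\exp\cdots\exp}_{N\text{ times}}(1).$$

For $N=3$, the same hypothesis gives $r^2/s\ge3^{252}\log3>10^{120}$.

**Remark 4.1.** Under (A4), the least-norm trajectories of the quadratic exterior penalty and of the inverse barrier are semialgebraic functions of the parameter. When bounded, they converge at a power rate, by Puiseux expansion. Theorems 4.1 and 4.3 therefore exhibit a drawback of the exponential method that neither of these classical methods has.

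## 5. Rate of Convergence for Polynomial Data

The examples above include minimization problems. For polynomial data, minimization and minimax problems behave differently.

**Theorem 5.1.** Let $f$, $g_i$, $h_j$ be polynomials satisfying (A1)–(A3), and assume (1).

(i) If $m=q=0$ and $\theta>0$, then $\|z(r)-\bar z\|=O(r^{-\alpha})$ for some $\alpha>0$.

(ii) The same estimate holds for minimax problems if the Slater condition holds and $\theta=1$.

(iii) If the Slater condition holds and $\theta<1$, then $\|z(r)-\bar z\|=O((\log r)^{-\alpha})$ for some $\alpha>0$.

The logarithm in (iii) is needed even for a bilinear payoff.

**Theorem 5.2.** Assume (1) with $\theta<1$. For $x,y\in\mathbb R^2$, take

$$f=-(2+x_1)y_1-(5+x_2)y_2,\qquad g_1=x_1^2+x_2^2-1,$$

$$h_1=-y_1,\qquad h_2=-y_2,\qquad h_3=y_1+y_2-1.$$

The Slater condition holds, and $\|z(r)-\bar z\|\ge c/\log r$ for some $c>0$ and all large $r$.

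Thus the condition $r/s\to\infty$, which gives eventual feasibility in Ref. 1, can turn a power rate into a logarithmic one.

The convergence theorem of Ref. 1 also covers problems without a Slater point. There, any number of logarithms can occur with polynomial data.

**Theorem 5.3.** Assume (1) with $\theta>0$. Let $q\ge3$, and let $\beta\ge6$ be an even integer with $\beta\theta>2$. For $x=t\in\mathbb R$ and $y=(y_1,\dots,y_q,\eta,\zeta)$, put $y_0=1$ and take

$$f=t\eta+(1-t)\zeta-\tfrac12\sum_{j=1}^q(y_{j-1}-y_j)^2,\qquad g_1=t^2-4,$$

$$h_j=y_j^\beta\quad(j\le q-2),\qquad h_{q-1}=y_{q-1}^\beta+\zeta^2,\qquad h_q=y_q^\beta+\eta^2 .$$

Then (A1)–(A4) hold, $\bar z=0$, and $\|z(r)-\bar z\|\asymp\ell_{q-1}/\ell_{q-2}$.

## 6. Proofs of Theorems and Lemmas

We use the following standard facts.

(F1) The real field with exponentiation is o-minimal (Ref. 12). Consequently, the germs at $+\infty$ of the real functions definable in it form a real closed field $\mathcal H$. This field is closed under differentiation and under logarithms of positive elements. Every germ in $\mathcal H$ has an eventually constant sign and a limit in $[-\infty,+\infty]$.

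(F2) For a finite tuple $a$ in $\mathcal H$, the real closure $\mathbb R\langle a\rangle$ of $\mathbb R(a)$ in $\mathcal H$ consists of the germs $\Psi(a)$ with $\Psi$ semialgebraic. A semialgebraic function is $C^1$ outside the zero set of some nonzero polynomial. The boundary of a semialgebraic set lies in such a zero set (Ref. 13).

(F3) Let $\varphi\ge0$ be continuous and semialgebraic on a compact semialgebraic set, with a nonempty zero set. Then $\operatorname{dist}(\cdot,\varphi^{-1}(0))\le c\varphi^\alpha$ on that set, for some $c,\alpha>0$. This is the Łojasiewicz inequality (Ref. 13).

**Proof of Lemma 3.1.** If $z\in Z(\lambda,u)$, then $L_\lambda(x,y')\le L_\lambda(x',y)$ for every $z'=(x',y')$. That is,

$$f(x,y')-f(x',y)+\langle\lambda,u-G(z')\rangle\le0.\tag{4}$$

Take $z'\in Z(\lambda',u')$, exchange the two points, and add. This gives (2).

Suppose that $z,\lambda,u$ are related by (3). At $z$, the functions $F$ and $L_\lambda$ have the same directional derivatives in $x$, and the same in $y$. Both are convex–concave, so $z$ is a saddle point of one exactly when it is a saddle point of the other.

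In particular, any two solutions of $(\mathrm P_{r,s})$ give two points of $M$. Since $\lambda_i$ increases strictly with $u_i$ in (3), inequality (2) forces these points to coincide. □

**Proof of Theorem 3.1.** The function $f$ is continuous and $C_1\times D_1$ is compact (Ref. 10, Theorem 35.1 and Corollary 8.7.1). By the minimax theorem, $F$ has a saddle point $z$ on this set. For every feasible $z'$,

$$f(x,y')-f(x',y)+\frac1s\sum_ie^{rG_i(z)}\le\frac1s\sum_ie^{rG_i(z')}\le\frac Ns.\tag{5}$$

Hence $\sum_ie^{rG_i(z)}=O(r)$, uniformly in $s$, and $G_i(z)\le2\ell_1/r<1$ for large $r$. So $z$ is interior to $C_1\times D_1$, and by convexity it is an unconstrained saddle point. By Lemma 3.1, all solutions have the same value of $G$. They form a closed convex set, so $z(r,s)$ is well defined.

Under (1), $z(r)$ is bounded and definable. It converges by (F1), and its limit is feasible.

If $\theta>0$, passing to the limit in (5) gives $f(\bar x,y')\le f(x',\bar y)$ for every feasible $z'$. Under the Slater condition, the first inequality of (5) gives the same conclusion for strictly feasible $z'$, and then for all feasible $z'$ by density. In both cases, $\bar z$ solves (P). □

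**Proof of Theorem 4.1.** Take $x=(w_1,\dots,w_p,t)$ and $y=(w_{p+1},\dots,w_N)$. Let $G_j=-w_j$, with the exceptions

$$g_1=\max(-w_1,\|x\|_\infty-1),\qquad h_1=\max(-w_{p+1},\|y\|_\infty-1),$$

the second being omitted if $q=0$. Then (A2), (A3), and the Slater condition hold. Near the origin, $G_j=-w_j$ for all $j$.

With $c=p+1$, put

$$B(w)=\frac c2\sum_{j\le p}\Delta_j^2-\frac12\sum_{j>p}\Delta_j^2 .$$

Since $w_p^2\le p\sum_{j\le p}\Delta_j^2$, the form $B$ is strongly convex in $(w_1,\dots,w_p)$. It is also strongly concave in $y$.

Consider first the payoff $B$ with the constraint functions $-w_j$. Put $d_j=r\Delta_j$, $d_{N+1}=0$, and $R=r^2/s$. The stationarity equations of the penalty function are

$$\mu_j:=c_jd_j-\epsilon_jd_{j+1}=R\,e^{-(d_1+\dots+d_j)},\qquad 1\le j\le N,\tag{6}$$

where $(c_j,\epsilon_j)$ equals $(c,c)$ for $j<p$, $(c,-1)$ for $j=p$, and $(1,1)$ for $j>p$.

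**Claim 6.1.** For large $r$, system (6) has a solution with $d_1\asymp\ell_1$ and $d_j\sim\ell_j$ for $2\le j\le N$, uniformly in $s\in[1,r]$.

*Proof.* Start from $d_N=\tau>0$ and $\mu_N=c_N\tau$. Define backward

$$\mu_{j-1}=\mu_je^{d_j}\quad(j\ge1),\qquad d_{j-1}=\frac{\mu_{j-1}+\epsilon_{j-1}d_j}{c_{j-1}}\quad(j\ge2).\tag{7}$$

These numbers solve (6) exactly when $\mu_0=R$. As $\tau\to\infty$, backward induction gives

$$d_j\to\infty,\qquad\mu_j\sim c_jd_j,\qquad\log\mu_{j-1}\sim d_j .$$

Hence $d_1\sim\log\mu_0$, and $d_j\sim\log d_{j-1}$ for $j\ge2$.

The number $\mu_0$ depends continuously on $\tau$ and tends to infinity. Every large $R$ is therefore attained at some $\tau\ge1$, and $\tau\to\infty$ with $R$. The claim follows from $\ell_1\le\log R\le2\ell_1$. □

Next, introduce the compact semialgebraic set

$$A=\{(w,t)\in[-1,1]^N\times[0,1]\mid\Delta_N=t^b\Delta_{N-1}\}.$$

For fixed $w$, its section is empty, a point, or $[0,1]$. In particular, every such section is convex.

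**Claim 6.2.** There is a semialgebraic function $\Gamma\ge0$ on $\mathbb R^{N+1}$, with Lipschitz gradient and zero set $A$, such that $\Gamma(w,t)+\|w\|^2$ is convex.

*Proof.* Let $Q$ be the convex hull of the points $(w/2,t,\|w\|^2/2)$ with $(w,t)\in A$. By Carathéodory's theorem, $Q$ is compact and semialgebraic. Define

$$U(w,t)=\min_{(v,\tau,a)\in Q}\{a+2\|w-v\|^2+2(t-\tau)^2\}.$$

This semialgebraic function is a Moreau envelope of a closed proper convex function. It is therefore convex and has a Lipschitz gradient.

On $Q$, we have $a\ge2\|v\|^2$. By strict convexity, equality requires all points in the convex combination to have the same first component. The sections of $A$ being convex, equality implies $(2v,\tau)\in A$. Moreover,

$$2\|v\|^2+2\|w-v\|^2=\|w\|^2+\|w-2v\|^2 .$$

It follows that $U(w,t)\ge\|w\|^2$, with equality exactly on $A$. Take $\Gamma=U-\|w\|^2$. □

We now set $f=B+\varepsilon\Gamma$ with a small $\varepsilon>0$. The decomposition $f=(B-\varepsilon\|w\|^2)+\varepsilon U$ shows that $f$ is convex in $x$. It is concave in $y$, because $B$ is strongly concave in $y$ and $\nabla\Gamma$ is Lipschitz. Since $\Gamma$ attains its minimum on $A$, its gradient vanishes there. In particular, $\nabla f(0)=0$, which completes (i).

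Take $w$ from Claim 6.1 and put $t=(d_N/d_{N-1})^{1/b}$. For large $r$, we have $(w,t)\in A$, all $w_j$ are positive, and

$$\|w\|=O(\ell_1/r),\qquad t\asymp(\ell_N/\ell_{N-1})^{1/b}.$$

This point is strictly feasible. By (6) and $\nabla\Gamma(w,t)=0$, it is stationary for $F$, and hence a saddle point.

By Lemma 3.1, any nearby saddle point has the same $w$. Its coordinate $t$ minimizes $\Gamma(w,\cdot)$, and this minimizer is unique because $\Delta_{N-1}>0$. The set of saddle points is convex, so it is a singleton. □

**Proof of Theorem 4.2.** Let $\lambda,u$ be the germs associated with $z(r)$ by (3). They belong to $\mathcal H$ and satisfy

$$\xi_i:=ru_i=\log\lambda_i-\kappa\log r .\tag{8}$$

Introduce the fields

$$E=\mathbb R\langle\lambda,u\rangle\subset K=\mathbb R\langle r,\lambda,u\rangle .$$

The least-norm point of $Z(\lambda,u)$ depends semialgebraically on $(\lambda,u)$. Hence the error $e=\|z(r)-\bar z\|$ belongs to $E$. We may suppose that $e\ne0$.

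By (2), the map $(\lambda,u)\mapsto\lambda-u$ is injective on $M$; this is Minty's parametrization (Ref. 14). Its inverse is semialgebraic, so $E=\mathbb R\langle\lambda-u\rangle$ and

$$\operatorname{trdeg}_{\mathbb R}E\le N.\tag{9}$$

As in Ax's work on exponential equations (Ref. 15), we study (8) through derivations. Let $\operatorname{Der}K$ be the $K$-vector space of $\mathbb R$-linear derivations of $K$. Its dimension is $\rho=\operatorname{trdeg}_{\mathbb R}K$. For $\delta\in\operatorname{Der}K$, put

$$\omega_i(\delta)=\frac{\delta\lambda_i}{\lambda_i}-\kappa\frac{\delta r}r-\delta\xi_i,\qquad\Theta(\delta)=(\delta r,\omega_1(\delta),\dots,\omega_N(\delta)).$$

**Claim 6.3.** The linear map $\Theta:\operatorname{Der}K\to K^{N+1}$ is injective. Moreover, $K$ is closed under $d/dr$.

*Proof.* Choose a transcendence basis $\tau=(\tau_1,\dots,\tau_\rho)$ of $K$, and write $(\lambda,u)=\Psi(\tau)$ with $\Psi$ semialgebraic. The curve $\tau(r)$ eventually avoids the zero set of any given nonzero polynomial. By (F2), for large $r$ the map $\Psi$ is $C^1$ near $\tau(r)$ and sends a neighborhood of $\tau(r)$ into $M$. Taking difference quotients in (2), we obtain

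$$\langle\Psi_\lambda'(\tau(r))v,\Psi_u'(\tau(r))v\rangle\le0\qquad\text{for all }v\in\mathbb R^\rho,$$

where $\Psi_\lambda,\Psi_u$ are the two components of $\Psi$.

Every $\delta\in\operatorname{Der}K$ satisfies $\delta(\Psi(\tau))=\Psi'(\tau)\delta\tau$. Indeed, both sides are obtained by differentiating the minimal polynomials over $\mathbb R(\tau)$ of the coordinates. Consequently,

$$\sum_i\delta\lambda_i\,\delta u_i\le0\quad\text{in }K.$$

If $\Theta(\delta)=0$, then $\delta r=0$ and $\delta\lambda_i=r\lambda_i\delta u_i$. Thus $\sum_ir\lambda_i(\delta u_i)^2\le0$. It follows that $\delta$ annihilates $r,u,\lambda$, and hence all of $K$. This proves injectivity.

For $a\in K$, the chain rule gives $a'=\sum_j\tau_j'\,\partial a/\partial\tau_j$. Differentiating (8) therefore yields

$$\sum_j\tau_j'\,\Theta(\partial/\partial\tau_j)=(1,0,\dots,0).$$

This linear system has coefficients in $K$ and independent columns. Its solution $(\tau_j')$ lies in $K^\rho$, so $a'\in K$ for every $a\in K$. □

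Let $J$ be the largest index for which $K$ contains elements

$$\pi_0=r,\quad\pi_1\sim\ell_1,\quad\dots,\quad\pi_J\sim\ell_J .$$

Distinct monomials in such elements have different orders of growth, so the elements are algebraically independent. Claim 6.3 gives $\rho\le N+1$. Hence $J$ exists and $J\le N$.

The next claim is a form of Rosenlicht's asymptotic integration argument (Ref. 11).

**Claim 6.4.** If $a\in K$ and $a\to+\infty$, then $a\ge\ell_J^\alpha$ eventually, for some $\alpha>0$.

*Proof.* Put $X=\ell_{J+1}$ and $P=\pi_0\cdots\pi_J$, so that $P\sim1/X'$. For any $a\in K$ tending to $+\infty$, define

$$a^\sharp=\frac a{Pa'}\in K,\qquad\gamma(a)=\lim\frac{\log a}{\log X}\in[0,\infty].$$

By l'Hôpital's rule, $X/a^\sharp\to\gamma(a)$. Since $K$ has no element asymptotic to $X$, the value $\gamma(a)$ is always $0$ or $\infty$.

Suppose that $\log a=o(X)$. L'Hôpital's rule gives $a^\sharp\to+\infty$. Also $a^\sharp\le X^2$ eventually. Otherwise, $a'/a\le2X'/X^2$ would hold eventually, and $\log a$ would be bounded. Hence $\gamma(a^\sharp)\le2$, and so $\gamma(a^\sharp)=0$.

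The same reasoning applies to $v=a^\sharp$ and gives $\gamma(v^\sharp)=0$. But $X/v^\sharp\to\gamma(v)=0$, which implies $\gamma(v^\sharp)\ge1$. This contradiction shows that $(\log a)/X$ has a positive or infinite limit. □

If $J\le N-1$, the theorem follows by applying Claim 6.4 to $1/e$. It remains to treat $J=N$.

**Claim 6.5.** If $J=N$, then $E$ contains elements $v_j\sim\ell_j/r$ for $j=1,\dots,N$.

*Proof.* In this case, $\rho=N+1$, the map $\Theta$ is bijective, and $K$ is the real closure of $\mathbb R(\pi_0,\dots,\pi_N)$.

Order $\mathbb Q^{N+1}$ lexicographically. Let $\mathcal F$ be the Hahn field of formal real series $\sum_a c_a\pi^a$, $a\in\mathbb Q^{N+1}$, in which every nonempty subset of the support has a largest element. This field is real closed (see Ref. 16). The inclusion of $\mathbb R(\pi_0,\dots,\pi_N)$ in $\mathcal F$ preserves order, so it extends to an ordered embedding of $K$. Each nonzero germ in $K$ is then asymptotic to the leading term of its series.

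The rule $\partial_j\pi^a=a_j\pi^a$, applied termwise, defines derivations $\partial_0,\dots,\partial_N$ of $\mathcal F$. They preserve $\mathbb R(\pi_0,\dots,\pi_N)$, hence also $K$, and their restrictions form a basis of $\operatorname{Der}K$. The derivation

$$\mathcal D=\sum_{j=0}^N(\pi_j'/\pi_j)\,\partial_j$$

of $\mathcal F$ extends $d/dr$ on $K$. By l'Hôpital's rule, $\pi_j'/\pi_j\sim(\pi_0\cdots\pi_j)^{-1}$.

We first check that $\ker\mathcal D=\mathbb R$. Given $\Phi\in\mathcal F$, let $\Phi_j$ collect the terms whose exponent has its first nonzero entry at index $j$. Suppose that $\Phi_j\neq0$ has leading monomial $\pi^a$. Since $\partial_i\Phi_j=0$ for $i<j$, the leading monomial of $\mathcal D\Phi_j$ is $\pi^a/(\pi_0\cdots\pi_j)$. In its exponent, the first entry different from $-1$ has index $j$. These monomials are therefore distinct for distinct $j$ and cannot cancel. Thus $\mathcal D\Phi=0$ only if $\Phi$ is constant.

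Now write $\lambda_i=c_i\pi^{a_i}b_i$, where $c_i>0$ is real, $a_i\in\mathbb Q^{N+1}$, and $b_i\in K$ tends to $1$. Put $A_i=a_i-(\kappa,0,\dots,0)$. By (8),

$$\xi_i=\sum_{j=0}^NA_{ij}\ell_{j+1}+O(1).\tag{10}$$

We show that the rows $A_1,\dots,A_N$ are independent over $\mathbb R$. Suppose that $\sum_i\gamma_iA_i=0$, and set

$$\Phi=\sum_i\gamma_i(\operatorname{Log}b_i-\xi_i)\in\mathcal F .$$

Here $\operatorname{Log}b_i$ is the formal logarithmic series in the infinitesimal $b_i-1$. It satisfies $\partial_j\operatorname{Log}b_i=\partial_jb_i/b_i$. Since

$$\omega_i(\partial_j)=A_{ij}+\partial_jb_i/b_i-\partial_j\xi_i,$$

we have $\partial_j\Phi=\sum_i\gamma_i\omega_i(\partial_j)$ for every $j$. Therefore, by (8),

$$\mathcal D\Phi=\sum_i\gamma_i\omega_i(d/dr)=0 .$$

So $\Phi$ is constant, and $\sum_i\gamma_i\omega_i$ vanishes on a basis of $\operatorname{Der}K$. As $\Theta$ is onto, all $\gamma_i$ are zero.

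Reduce the rows in (10) to echelon form. This gives real linear combinations of the $\xi_i$ asymptotic to $N$ different members of $\ell_1,\dots,\ell_{N+1}$. The member $\ell_{N+1}$ is excluded, because $J=N$. Dividing by $r$ gives the required $v_j$ as real linear combinations of the $u_i$. □

The elements $v_1,\dots,v_N$ are algebraically independent, because their monomials have different orders of growth. By (9), $e$ satisfies a nontrivial polynomial equation over $\mathbb R[v_1,\dots,v_N]$. Two terms of this equation, with different powers of $e$, must have the same order of growth. Hence, for some rational numbers $a_j$,

$$e\asymp\prod_jv_j^{a_j}\sim\ell_0^{-(a_1+\dots+a_N)}\ell_1^{a_1}\cdots\ell_N^{a_N}.$$

Since $e\to0$, the exponents on the right are not all zero, and the first nonzero one is negative. Their sum is zero, so this first nonzero exponent belongs to some $\ell_j$ with $j\le N-1$. Thus $e=O(\ell_{N-1}^{-\alpha})$ for some $\alpha>0$. □

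**Proof of Theorem 4.3.** Suppose that $|\Delta_{N-1}|<1$ and $|t|<1$. Choosing $\eta=\Delta_{N-1}$ in both maxima gives

$$f\ge\tfrac12\sum_{j=1}^N\Delta_j^2,\quad\text{with equality if and only if }\Delta_N=t\Delta_{N-1}.\tag{11}$$

For the quadratic form on the right, the stationarity equations are (6) with $c_j=\epsilon_j=1$. All quantities in (7) are now positive and increase with $\tau$, and $\mu_0$ ranges over $(0,\infty)$. Hence (6) has a positive solution for every $R>0$.

The $\mu_j$ decrease with $j$, and $d_j=\sum_{i\ge j}\mu_i$. Thus $d_1e^{d_1}\le N\mu_1e^{d_1}\le Nr^2$. For $r\ge100N^2$, it follows that

$$0<w_j\le N\log(Nr^2)/r<1/4 .$$

By (7),

$$t:=d_N/d_{N-1}=1/(1+e^{d_N})<1/2 .$$

Near $(w,t)$, we therefore have $g_1=-w_1$, and (11) applies. So $(w,t)$ is a strict local minimizer of the convex function $F$, and hence its only minimizer. It tends to $0$ because $d_N\to\infty$.

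If $t\le1/4$, then $d_N\ge\log3>1$, and all $\mu_j$ exceed $1$. By (7), $d_{j-1}>e^{d_j}$ for $j\ge2$, and $R>e^{d_1}$. This is the asserted tower.

For $N=3$ and $\tau=\log3$, recursion (7) gives

$$\mu_2=3\tau,\quad d_2=4\tau,\quad\mu_1=243\tau,\quad d_1=247\tau,\quad\mu_0=3^{252}\tau .$$

The last assertion follows because $\mu_0$ increases with $\tau$. □

**Proof of Theorem 5.1.** Put $\varepsilon=1/r$ in cases (i) and (ii), and $\varepsilon=1/\ell_1$ in case (iii). Call a quantity *negligible* if it is $O(\varepsilon^\alpha)$ for some $\alpha>0$. The linear subspaces $W$ for which $\operatorname{dist}(z(r),\bar z+W)$ is negligible are closed under intersection. Let $W$ be the smallest of them. We must prove that $W=\{0\}$.

We shall use the following observation. If a convex polynomial is constant on a convex set, it is constant on the affine hull of that set. It is then invariant under all translations parallel to this hull (Ref. 10, Corollary 8.6.1).

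Let $\mathcal S$ be the set of pairs $(z,\lambda)$ satisfying

$$\lambda\ge0,\qquad\nabla L_\lambda(z)=0,\qquad G(z)\le0,\qquad\lambda_iG_i(z)=0\ \text{ for all }i.$$

Write $\lambda=(\lambda^g,\lambda^h)$. The Lagrangian is convex in $(x,\lambda^h)$ and concave in $(y,\lambda^g)$, and $\mathcal S$ is its set of saddle points subject to $\lambda\ge0$. Hence $\mathcal S$ is convex.

The next claim adapts the entropy selection of multipliers found in Ref. 3.

**Claim 6.6.** In cases (ii) and (iii), there exists $\hat\lambda$ such that $(\bar z,\hat\lambda)\in\mathcal S$ and $\lambda(r)-\hat\lambda$ is negligible.

*Proof.* Choose $z^\circ$ and $\delta>0$ with $G_i(z^\circ)\le-2\delta$ for all $i$. By (4), $\langle\lambda,u-G(z^\circ)\rangle$ is bounded above along the trajectory. An index with $u_i\ge-\delta$ contributes at least $\delta\lambda_i$. Any other index has $\lambda_i\le re^{-\delta r}$ and contributes $o(1)$. Hence $\lambda(r)$ is bounded. Inequality (4) also shows that $\mathcal S$ is compact.

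By (8), both $\max(u_i,0)$ and $\lambda_iu_i$ are $O(\ell_1/r)$. Thus $\mathcal S$ is nonempty, and (F3) gives

$$\operatorname{dist}((z(r),\lambda(r)),\mathcal S)=O(r^{-\alpha})\tag{12}$$

for some $\alpha>0$.

Let $\Lambda$ be the projection of $\mathcal S$ on the multipliers, and put

$$|\lambda|=\sum_i\lambda_i,\qquad\operatorname{Ent}(\lambda)=\sum_i\lambda_i(\log\lambda_i-1).$$

Let $\Lambda_1=\Lambda$ if $\kappa=0$. If $\kappa>0$, let $\Lambda_1$ be the set of maximizers of $|\cdot|$ on $\Lambda$. Let $\hat\lambda$ minimize $\operatorname{Ent}$ on the compact convex set $\Lambda_1$, and choose $z^*$ with $(z^*,\hat\lambda)\in\mathcal S$. By (2),

$$\langle\lambda-\hat\lambda,u\rangle\le\langle\lambda-\hat\lambda,G(z^*)\rangle\le0 .$$

Using (8) and the convexity of $\operatorname{Ent}$, we obtain

$$\operatorname{Ent}(\lambda)-\operatorname{Ent}(\hat\lambda)\le\kappa\ell_1(|\lambda|-|\hat\lambda|).\tag{13}$$

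If $\kappa>0$, then (13) gives $|\lambda|\ge|\hat\lambda|-O(1/\ell_1)$, while (12) gives $|\lambda|\le|\hat\lambda|+O(r^{-\alpha})$. By (12) and (F3), $\operatorname{dist}(\lambda,\Lambda_1)$ is negligible, and the right-hand side of (13) has a negligible upper bound. For $\kappa=0$, both conclusions are immediate.

On bounded subsets of $\mathbb R^N_+$, the function $\operatorname{Ent}$ is Hölder continuous and strongly convex. Applying these properties to the projection of $\lambda$ on $\Lambda_1$ shows that $\lambda-\hat\lambda$ is negligible. Finally, $(\bar z,\hat\lambda)\in\mathcal S$ by (12). □

**Claim 6.7.** In all three cases, $z(r)$ minimizes $\sum_ie^{rG_i}$ on $z(r)+W$.

*Proof.* In case (i), let $S$ be the solution set of (P). By (5), Theorem 3.1, and (F3), $\operatorname{dist}(z(r),S)$ is negligible. Hence $W\subset\operatorname{span}(S-\bar z)$. As $f$ is constant on $S$, it is invariant under $W$, and the claim follows.

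In cases (ii) and (iii), let $S=\{z\mid(z,\hat\lambda)\in\mathcal S\}$. By Claim 6.6, (12), and (F3), $\operatorname{dist}(z(r),S)$ is again negligible. So $W\subset V:=\operatorname{span}(S-\bar z)$. The convex set $S$ is a product, because the saddle set of $L_{\hat\lambda}$ is a product and each constraint involves only one player. Hence $V=V_x\times V_y$.

The monotone polynomial map $T=(\nabla_xL_{\hat\lambda},-\nabla_yL_{\hat\lambda})$ vanishes on $S$, and thus on $\bar z+V$. Therefore

$$\langle T(z),z-\bar z-v\rangle\ge0\qquad\text{for all }z\text{ and all }v\in V.$$

This forces $T(z)\perp V$. Since $V$ is a product, $L_{\hat\lambda}$ is invariant under $V$. Each $\hat\lambda_iG_i$ vanishes on $S$ and is invariant too. Hence so is $f$. The saddle-point property of $z(r)$, restricted to $x(r)+V_x$ and $y(r)+V_y$, gives the claim. □

The last step is a quantitative version of the successive minimax selection of Refs. 3–4. Suppose that $W\ne\{0\}$. Let $I$ be the set of indices $i$ for which $G_i$ is not constant on $\bar z+W$. By (A3), $I$ is nonempty. The other constraints are invariant under $W$. With $\varphi=\max_{i\in I}G_i$, Claim 6.7 gives

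$$\varphi(z(r))\le\varphi(z(r)+w)+(\log N)/r\qquad\text{for all }w\in W.\tag{14}$$

In the limit, $\bar z$ belongs to the convex set $S_1$ of minimizers of $\varphi$ on $\bar z+W$.

Let $\tilde z$ be the projection of $z(r)$ on $\bar z+W$, and take $w=\bar z-\tilde z$ in (14). Since $\varphi$ is locally Lipschitz, $\varphi(\tilde z)-\varphi(\bar z)$ is negligible. By (F3), so is $\operatorname{dist}(z(r),S_1)$.

The minimality of $W$ now shows that $S_1$ has nonempty interior in $\bar z+W$. The polynomial $\prod_{i\in I}(G_i-\varphi(\bar z))$ vanishes on $S_1$, so one of its factors vanishes on all of $\bar z+W$. This contradicts the definition of $I$. □

**Proof of Theorem 5.2.** The point $x=0$, $y=(1/4,1/4)$ is strictly feasible. For every $x\in C_0$, the only maximizer of $f(x,\cdot)$ on $D_0$ is $0$. By Theorem 3.1, $\bar y=0$.

Denote the multipliers (3) of $g_1$ and $h_j$ by $\lambda$ and $\nu_j$. Stationarity gives

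$$y=2\lambda x,\qquad\nu_1=2+x_1+\nu_3,\qquad\nu_2=5+x_2+\nu_3 .$$

Here $\nu_3\to0$, so $\nu_1$ has a limit in $[1,3]$ and $\nu_2$ has a limit in $[4,6]$. From $ry_j=\kappa\ell_1-\log\nu_j$, we obtain

$$\|y\|\asymp\ell_1/r,\qquad y_1-y_2\asymp1/r .$$

In particular, $\lambda=\|y\|/(2\|x\|)\ge1/r$ eventually. By (3), $g_1(x)\ge-2\ell_1/r$, and hence $\|x\|\to1$. Therefore

$$x_1-x_2=\|x\|(y_1-y_2)/\|y\|\asymp1/\ell_1 .$$

Thus $\bar x_1=\bar x_2$, and $\|x-\bar x\|\ge(x_1-x_2)/\sqrt2$ gives the result. □

**Proof of Theorem 5.3.** Assumptions (A1)–(A4) are clear, with $D_0=\{0\}$. Denote the multipliers again by $\lambda$ and $\nu_j$. Put $d_j=y_{j-1}-y_j$ for $j\le q$, and $d_{q+1}=0$. Stationarity gives

$$\mu_j:=d_j-d_{j+1}=\beta\nu_jy_j^{\beta-1},\tag{15}$$

$$t=2\nu_q\eta,\qquad1-t=2\nu_{q-1}\zeta,\qquad\eta-\zeta+2\lambda t=0 .$$

The last three equations imply

$$t=(1+\nu_{q-1}/\nu_q+4\lambda\nu_{q-1})^{-1}\in(0,1).\tag{16}$$

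If $y_q\le0$, backward induction in (15) gives $y_0\le0$, which is false. Hence $y_q>0$. The same induction gives $\mu_j>0$ for all $j$ and $1>y_1>\dots>y_q>0$.

Put $v_j=ry_j^\beta$ and write $\nu_j=r^\kappa e^{v_j}\chi_j$. Then $\chi_j=1$ for $j\le q-2$, while $\chi_{q-1}=e^{r\zeta^2}$ and $\chi_q=e^{r\eta^2}$. Since $0<t<1$, we have $1\le\chi_j\le\exp(r/(4\nu_j^2))$ in every case. It follows that

$$r^\kappa e^{v_j}\le\nu_j\le\max(\sqrt r,\,2r^\kappa e^{v_j}).\tag{17}$$

By Theorem 3.1, $y\to0$, so $\mu_1\to1$. Equation (15) then gives $v_1\sim(\theta-1/\beta)\ell_1$.

**Claim 6.8.** With $\sigma=\theta-2/\beta>0$, we have $v_j\sim\sigma\ell_1$ for $2\le j\le q$.

*Proof.* For $j\ge2$, we have $\mu_j\le d_j\le y_1$. By (15) and (17),

$$\beta e^{v_j}v_j^{1-1/\beta}\le r^\sigma v_1^{1/\beta}.$$

Hence $\limsup v_j/\ell_1\le\sigma$.

For the lower bound, suppose inductively that $\liminf v_{j-1}/\ell_1\ge\sigma$. Suppose also that $v_j\le(\sigma-\delta)\ell_1$ along a sequence $r\to\infty$, where $\delta>0$. Along this sequence,

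$$d_j=r^{-1/\beta}(v_{j-1}^{1/\beta}-v_j^{1/\beta})\ge r^{-1/\beta}$$

eventually. On the other hand, (15) and (17) give

$$d_j=\sum_{i\ge j}\mu_i\le r^{-1+1/\beta+o(1)}\max(r^{1/2},r^{1-2/\beta-\delta})=o(r^{-1/\beta}),$$

because $\beta>4$. This contradiction proves the claim. □

By Claim 6.8 and (17), $\nu_j=r^{1-2/\beta+o(1)}$ for $j\ge2$. Consequently, $\chi_j\to1$. Also $y_j\sim y_2$ for $j\ge2$.

Put $a_j=\beta ry_2^{\beta-1}d_j$. Then $a_2=\beta v_2(y_1/y_2-1)\asymp\ell_1$. For $j\ge3$, the mean value theorem gives $v_{j-1}-v_j\sim a_j$, and (15) gives

$$\mu_{j-1}/\mu_j\sim\nu_{j-1}/\nu_j\sim e^{v_{j-1}-v_j}\ge1 .$$

Since $d_j=\sum_{i\ge j}\mu_i$, we conclude that $d_j\asymp\mu_j$ for $j\ge2$. Therefore

$$a_{j-1}\asymp a_j\,e^{(1+o(1))a_j},\qquad3\le j\le q .$$

By induction, $a_j\to\infty$ and $a_j\sim\log a_{j-1}\sim\ell_{j-1}$ for $j\ge3$. In particular,

$$\nu_{q-1}/\nu_q\asymp a_{q-1}/a_q\asymp\ell_{q-2}/\ell_{q-1}.$$

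Finally, $0<t<1$ gives $\lambda\le re^{-3r}$, so $\lambda\nu_{q-1}\to0$. By (16), $t\asymp\ell_{q-1}/\ell_{q-2}$. All other coordinates are bounded by negative powers of $r$. □

## 7. Conclusions

For semialgebraic minimax problems with $p+q\ge2$ constraints and $s=r^\theta$, the worst-case rate at which the least-norm trial solutions approach their limit is a negative power of the $(p+q-1)$-fold logarithm of $r$ (Theorems 4.1 and 4.2). The lower bound holds with strictly feasible trial solutions and for all $1\le s\le r$, so it cannot be avoided by tuning the two parameters in this range.

For polynomial minimax problems with $\theta<1$, the Slater condition reduces the worst case to exactly one logarithm. Without that condition and with $\theta>0$, our results place the largest number of logarithms for $N\ge4$ polynomial constraints between $N-3$ and $N-1$. We have not determined its exact value.
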